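# Platonic Alignment from Logarithmically Many Pairs: Gaussian Factors Are the Only Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frozen encoders of two modalities can often be joined by one linear map, and a few dozen pairs already give a useful one. The guarantees we know of for imperfect encoders ask for at least as many pairs as dimensions. We determine how much of the map can be learned from fewer pairs when unpaired data are unlimited. Consider embeddings of width of order $d$ whose laws satisfy a Poincaré inequality, possibly after smoothing. We prove that $O(\log d)$ pairs recover the map except in the directions where the source embedding is nearly an independent Gaussian. Those directions cost $\Omega(d)$ pairs for every method. Between the two scales, the minimax relative error is asymptotically *equal* to the fraction of Gaussian directions. The result needs no independent components, no genericity and no overlap between the unpaired datasets. It tolerates Gaussian nuisance of any fixed size, together with an arbitrary error of small constant relative size. The logarithm is necessary. When a cumulant of fixed order reveals the non-Gaussianity, polynomial time and polynomially many unpaired samples suffice.

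## 1 Introduction

The Platonic Representation Hypothesis holds that separately trained encoders converge to a common geometry [13]. Balestriero and LeCun turned it into a method, Platonic Reasoning [1]. A frozen encoder of a source modality, the *anchor*, sets a ceiling on alignment. A Joint-Embedding Predictive Architecture (JEPA) of the target modality reaches that ceiling when trained on suitable views, and is then called *Platonic*. What remains is one linear map, which they fit on as few as ten pairs.

The theory does not cover this last step. Their error bound is informative only when the pairs outnumber the dimensions [1, Thm. 3(iii)], and other analyses of maps fitted on pairs give the same scale [2, 19]. In experiments, unpaired samples make up for many of the missing pairs [1, 17]. This raises a question: *how many pairs does the map need once each modality's own law is known?*

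Identifiability results do not answer it. If two laws match exactly and have no symmetry, no pair is needed [12, 20]. Imperfect encoders only match approximately, however, and approximate symmetries then count as much as exact ones. These symmetries do not form a group, and they live in a space of about $d^2$ dimensions. Hence a second question: *which laws have so many approximate symmetries that few pairs cannot resolve them?*

One such law is well known, since a Gaussian is unchanged by rotations. We prove that, among laws with a Poincaré inequality, it accounts for every failure. **Logarithmically many pairs align all that is not Gaussian in the anchor.** Our contributions are the following.

1. **A two-sided bound for each anchor.** The error is governed from above and below by one integer, the anchor's *non-Gaussian rank*, which depends on its unpaired law alone (Theorem 1).
2. **The exact error between $\log d$ and $d$ pairs.** The minimax relative error equals the Gaussian fraction, also in finite worlds. Fewer than order $\log d$ pairs can leave almost the whole map unknown (Theorem 2, Proposition 1).
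3. **A mechanism.** Unpaired data turn each pair of vectors into an operator on maps. The mean of these operators is learned from $O(\log d)$ pairs, and it reduces the $d^2$ unknowns to $O(d)$ (Proposition 2).
4. **A polynomial-time map.** The same mechanism runs on cumulants, without decomposing any tensor (Theorem 3).

## 2 The Anchor Sets the Number of Pairs

We first bound the error at a fixed width (Section 2.1). We then let the width grow, which makes the two bounds meet (Section 2.2).

### 2.1 Only Gaussian Directions Need Many Pairs

**Setting.** A paired observation gives a target embedding $f\in\mathbb R^k$ and an anchor embedding $g\in\mathbb R^d$, with $2\le k\le d$. Both are centered and whitened, with laws $\mu$ and $\nu$. An estimator knows $\mu$ and $\nu$, and sees $n$ independent pairs from an unknown coupling of them. The least-squares map is $M_\star=\mathbb E[fg^\top]$. Predicting $g$ by $\hat M^\top f$ costs an excess squared error of exactly $\|\hat M-M_\star\|_F^2$. On matrices, $\|\cdot\|$ is the operator norm, and a *contraction* has norm at most 1. The letter $C$ denotes absolute constants.

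**World model.** A coupling *follows* a $k\times d$ contraction $M$ *up to $\delta$* if, on some extension of the probability space,
$$g=M^\top f+(I-M^\top M)^{1/2}\xi+e,\qquad \mathbb E\|e\|^2\le\delta^2d, \tag{1}$$
where $\xi$ is standard Gaussian and independent of $f$. The error $e$ is arbitrary and may depend on $f$ and $\xi$. Then $\|M_\star-M\|_F\le\delta\sqrt d$. Two cases of (1) are central in [1].

- A wide enough Platonic JEPA satisfies $\mathbb E[g\mid f]=M_\star^\top f$. If the anchor's nuisance is additive, independent and Gaussian, then $\delta=0$, however low the ceiling is.
- If $k=d$ and a rotation $Q$ has misalignment $\mathbb E\|f-Qg\|^2\le\delta^2d$, then (1) holds with $M=Q$. Nothing is assumed about the nuisance.

**Gaussian factors.** Write $P_U$ for the orthogonal projector onto a subspace $U$. A random vector $y$ has the *Gaussian factor* $U$ if $P_Uy$ is standard Gaussian on $U$ and independent of $P_{U^\perp}y$. The *non-Gaussian rank* of the anchor at tolerance $\varepsilon$ is
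$$r_\nu(\varepsilon)=\min\big\{\operatorname{codim}U:\ W_2(\nu,\nu')\le\varepsilon\sqrt d\ \text{ for some law $\nu'$ with Gaussian factor }U\big\},$$
where $W_2$ is the quadratic Wasserstein distance.

**Assumptions.** Each upper bound uses one of the following conditions. None concerns the coupling.

- **(A1)** Both laws satisfy a Poincaré inequality with constant $\kappa\ge1$: $\operatorname{Var}\psi\le\kappa\,\mathbb E\|\nabla\psi\|^2$ for all locally Lipschitz, square-integrable $\psi$.
- **(A2)** For every $\theta\in(0,1)$, (A1) holds for the smoothed laws $\mu^\theta,\nu^\theta$, with a constant $\kappa(\theta)$ that does not depend on the width. Here $\mu^\theta$ is the law of $\sqrt{1-\theta^2}f+\theta\xi'$ for an independent standard Gaussian $\xi'$, and likewise for $\nu^\theta$.
- **(A3)** For some $\beta\ge1$ and all matrices $S$, the variances of $f^\top Sf$ and $g^\top Sg$ are at most $\beta\|S\|_F^2$.

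(A1) holds with a dimension-free constant for uniformly log-concave laws and their Lipschitz images. It implies (A2), and (A3) with $\beta=4\kappa$. (A2) and (A3) also admit finite worlds, for example those with independent, uniformly bounded coordinates [4].

> **Theorem 1: The Anchor Sets the Number of Pairs.** Let $0<\varepsilon\le1$, and let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of $M$.
>
> (i) Assume (A1) and $2\le n\le d$. One estimator achieves, for every coupling that follows any $M$ up to any $\delta$,
> $$\mathbb E\|\hat M-M\|_F^2\le\sigma_1^2\big(k-r_\nu(\varepsilon)\big)+\frac{Cd}{\varepsilon^6}\Big(\kappa\delta^2+\kappa^{5/2}\sqrt{\tfrac{\log d}{n}}\Big).$$
>
> (ii) Suppose that some coupling of $\mu,\nu$ follows $M$ up to $\delta$. For every estimator, there are an orthogonal matrix $O$ and a coupling of the same $\mu,\nu$ that follows $MO$ up to $\delta+2\varepsilon$, such that
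> $$\mathbb E\|\hat M-MO\|_F^2\ge\sigma_k^2\big(k-r_\nu(\varepsilon)-n\big).$$
> (Proof in Appendix A.1.)

In words, the non-Gaussian directions are learned all together, while the Gaussian ones cost a pair each. Part (ii) is a symmetry argument. The substance is part (i), which rules out every other obstacle. If $M$ is a rotation, the rotation nearest to $\hat M$ is within $2\|\hat M-M\|_F$ of it, so the guarantee passes to rotations.

An exactly Gaussian anchor, which is the target of LeJEPA's regularizer [3], has $r_\nu=0$ and is the worst case. Syrota et al. noted that this target prevents identification without pairs [20]. What matters is joint Gaussianity. The product laws of Proposition 1 below look Gaussian along most single directions, yet have nearly full non-Gaussian rank.

### 2.2 The Error Plateaus Between $\log d$ and $d$ Pairs

Consider a sequence of laws $(\mu_d,\nu_d)$ with $d/k$ bounded, and fix $\rho\in(0,1]$. We restrict to maps with $MM^\top=\rho^2I$, so that $\rho$ is the ceiling of [1] when $\delta=0$. Suppose that some coupling follows such a map up to $o(1)$. Define the minimax relative error and the *Gaussian fraction* by
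$$\mathcal E_d(n,\delta)=\inf_{\hat M}\ \sup\ \frac{\mathbb E\|\hat M-M\|_F^2}{\rho^2k},\qquad \gamma=\lim_{\varepsilon\downarrow0}\ \limsup_{d\to\infty}\Big(1-\frac{r_{\nu_d}(\varepsilon)}k\Big).$$
The supremum is over all such maps $M$ and all couplings of $\mu_d,\nu_d$ that follow $M$ up to $\delta$.

> **Theorem 2: The Error Is the Gaussian Fraction.** Assume (A2), and let $\alpha>0$.
>
> (i) There are constants $K,\delta>0$ such that $\limsup_d\mathcal E_d(\lceil K\log d\rceil,\delta)\le\gamma+\alpha$.
>
> (ii) For every $\delta>0$, $\limsup_d\mathcal E_d(\lfloor\alpha k\rfloor,\delta)\ge\gamma-\alpha$.
>
> Hence, whenever $\log d\ll n\ll d$,
> $$\lim_{\delta\downarrow0}\ \limsup_{d\to\infty}\ \mathcal E_d(n,\delta)=\gamma .$$
> (Proof in Appendix A.2.)

This is a dichotomy. Every relative error above $\gamma$ is reached with $O(\log d)$ pairs, and every relative error below $\gamma$ needs a number of pairs linear in $d$ along a subsequence. The plateau cannot start earlier in general.

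> **Proposition 1: The Logarithm Is Necessary.** For each $\rho<1$, there are laws satisfying (A1), with $\gamma=0$, for which $\mathcal E_d(n,0)\ge1-o(1)$ whenever $n=o(\log d)$. (Proof in Appendix A.4.)

## 3 Fitting the Map from Few Pairs

We describe the estimator of Theorem 1 (Section 3.1), and then a version that runs on finite unpaired samples (Section 3.2).

### 3.1 The Algorithm

For a vector field $\varphi$, write $\nabla\varphi=(\partial_i\varphi_j)_{ij}$.

**The target modality alone.** Compute a matrix field $A$ such that $\mathbb E[f\psi(f)-\nabla\psi(f)]=\mathbb E[A(f)\nabla\psi(f)]$ for all test functions $\psi$. Thus $A+I$ is a Stein kernel of $\mu$, which exists under (A1) by [10].

**The source modality alone.** Choose a smooth field $\varphi:\mathbb R^d\to\mathbb R^d$ whose *Stein matrix*
$$G=\mathbb E[g\varphi(g)^\top-\nabla\varphi(g)]$$
has many large singular values. The columns of $G$ are orthogonal to every Gaussian factor, which is the basis of non-Gaussian component analysis [6]. Lemma 3 is a dimension-free converse: a single field detects $r_\nu(\varepsilon)$ directions at once.

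**The pairs.** When $\delta=0$, integration by parts in both modalities gives
$$G=M^\top\Psi(M),\qquad\text{where}\quad\Psi(N)=\mathbb E[A(f)\,N\,\nabla\varphi(g)]. \tag{2}$$
The left side is known without pairs. We estimate $\Psi(M)$ from the pairs and solve this linear system for $M$.

The matrix $\Psi(M)$ has as many entries as $M$, but it is far easier to learn. Each pair gives a random operator $N\mapsto A(f)N\nabla\varphi(g)$ of bounded variance, after a truncation. Matrix concentration then estimates $\Psi$ in operator norm from $O(\log d)$ pairs. Moreover, the Poincaré inequality bounds the squared Hilbert–Schmidt norm of $\Psi$ by $O(d)$. Only $O(d)$ linear functionals of $M$ therefore matter, and a constant number of further pairs estimates them to small average error.

> **Proposition 2: Operators Are Learned from Few Pairs.** Let $f$ satisfy (A3). Let $Z$ be a random linear operator on $\mathbb R^{k\times d}$ with mean $\Psi$, such that
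> $$\|\mathbb EZZ^*\|\le w,\quad\|\mathbb EZ^*Z\|\le w,\quad\|\Psi\|^2\le v,\quad\|\Psi\|_{HS}^2\le vd .$$
> From $m\le d$ copies of $Z$ and $m$ pairs, all independent, one can compute $\hat L$ with
> $$\mathbb E\|\hat L-\Psi(M_\star)\|_F^2\le Cd\Big(\frac{w\log d}m+v\sqrt{\frac\beta m}\Big).$$
> (Proof in Appendix A.5.)

### 3.2 Cumulants Give a Polynomial-Time Map

The two fields above may be expensive to learn. Cumulant tensors can replace them. A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups. For a tensor $T$ of order $p$ on $\mathbb R^k$, let $T[M]$ be the tensor $(y_1,\dots,y_p)\mapsto T(My_1,\dots,My_p)$ on $\mathbb R^d$.

> **Theorem 3: Cumulants Align in Polynomial Time.** Assume (A3) and fix $p\ge3$. Let $T_f,T_g$ be symmetric tensors of order $p$, computed without the pairs, whose flattenings are contractions. Let $\eta^2d=\|T_g-T_f[M_\star]\|_F^2$, and suppose that the $d\times d^{p-1}$ flattening of $T_g$ has $r$ singular values at least $\lambda$. For $p-1\le n\le d$, a polynomial-time estimator achieves
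> $$\mathbb E\|\hat M-M_\star\|_F^2\le(k-r)_++\frac{C_{p,\beta}\,d}{\lambda^4}\Big(\eta^2+\frac{\log d}n+\frac1{\sqrt n}\Big).$$
> (Proof in Appendix A.3.)

This result does not use (1). Take $T_f$ and $T_g$ to be the $p$-th cumulants, divided by a common scale. Then $\eta=0$ whenever the nuisance $g-M_\star^\top f$ is independent of $f$ and has no $p$-th cumulant. For $p=3$, every independent symmetric nuisance qualifies.

Estimated cumulants serve as well. A Frobenius error $\Delta$ in each tensor moves every singular value by at most $\Delta$, and $\eta$ by at most $2\Delta/\sqrt d$. For $p=3$, the sample cumulant of $N$ unpaired points has mean squared error at most $\mathbb E\|g\|^6/N$, and likewise for $f$. Polynomially many unpaired samples thus suffice when these moments, $1/\lambda$ and the inverse scale are polynomially bounded.

## 4 Conclusion

Platonic Reasoning leaves one map to be fitted on pairs, and we have determined how many pairs that map costs. For concentrated embeddings, the cost is logarithmic in the width, except on the anchor's Gaussian factor, where it is linear. The size of that factor depends only on the anchor's law, so the cost is fixed before any pair is collected. Appendix B states what the results leave open.

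# Appendix

## A Proofs

We repeatedly use that, for random matrices $X,Y$,
$$\|\mathbb E[XY]\|_F^2\le\|\mathbb EXX^\top\|\cdot\mathbb E\|Y\|_F^2 . \tag{3}$$
This is Cauchy–Schwarz applied to $\langle N,\mathbb E[XY]\rangle=\mathbb E\langle X^\top N,Y\rangle$. It gives $\|M_\star-M\|_F=\|\mathbb E[fe^\top]\|_F\le\delta\sqrt d$ under (1). Since $f$ and $g$ are whitened, $M_\star$ is a contraction. We also use Mirsky's inequality, $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2$.

### A.1 Proof of Theorem 1

For $\ell\ge1$, let $\mathcal F_\ell$ be the set of $C^1$ fields $\varphi:\mathbb R^d\to\mathbb R^d$ with
$$\|\nabla\varphi(y)\|\le1,\qquad\|\nabla\varphi(y)-\nabla\varphi(y')\|_F\le\ell\|y-y'\|\quad\text{for all }y,y'.$$
For a random vector $y$, put $G_y(\varphi)=\mathbb E[y\varphi(y)^\top-\nabla\varphi(y)]$. We prove part (i) for an arbitrary field.

> **Theorem 1(i), full statement.** Assume (A1) and $2\le n\le d$. Let $\varphi\in\mathcal F_\ell$, and let $G_g(\varphi)$ have $r$ singular values at least $\lambda\in(0,1]$. An estimator that knows neither $M$ nor $\delta$ achieves, under (1),
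> $$\mathbb E\|\hat M-M\|_F^2\le\sigma_1^2(k-r)+\frac{C\ell^2d}{\lambda^2}\Big(\kappa\delta^2+\kappa^{5/2}\sqrt{\tfrac{\log d}n}\Big).$$
> For every $\varepsilon\in(0,1]$, some field meets these conditions with $\ell=3/\varepsilon$, $\lambda=\varepsilon^2/8$ and $r=r_\nu(\varepsilon)$.

The first lemma is the construction of [10], with the bound recorded in each direction.

**Lemma 1 (the target field).** *Under (A1), there is $A:\mathbb R^k\to\mathbb R^{k\times k}$ with $\mathbb EA(f)=0$ and $\mathbb E[A(f)A(f)^\top]\preceq\kappa I$, such that every $C^1$ vector field $\psi$ on $\mathbb R^k$ with bounded derivative satisfies*
$$\mathbb E[f\psi(f)^\top-\nabla\psi(f)]=\mathbb E[A(f)\nabla\psi(f)].$$

**Proof.** For scalar $\psi$ and $u\in\mathbb R^k$, (A1) gives $|\mathbb E[\langle u,f\rangle\psi(f)]|\le\sqrt\kappa\|u\|\,\|\nabla\psi\|_{L^2(\mu)}$. Apply the Riesz theorem in the closure of these gradients in $L^2(\mu;\mathbb R^k)$. It gives $\tau_u$, linear in $u$, with
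$$\mathbb E[\langle u,f\rangle\psi]=\mathbb E\langle\tau_u,\nabla\psi\rangle,\qquad\mathbb E\|\tau_u\|^2\le\kappa\|u\|^2 .$$
Write $\tau_u=\tau^\top u$. Linear test functions give $\mathbb E\tau=I$. Then $A=\tau-I$ is centered, and $\mathbb EAA^\top=\mathbb E\tau\tau^\top-I\preceq\kappa I$. Vector fields are handled coordinate by coordinate. ∎

**Lemma 2 (the identity and its stability).** *Assume (A1), and let $\varphi\in\mathcal F_\ell$.*

*(a) Let $\mathbb E\|g-y\|^2\le\delta^2d$, and let $P$ be an orthogonal projector such that $Py$ is centered with covariance at most $I$. Then $\|P(G_g(\varphi)-G_y(\varphi))\|_F\le(\sqrt\kappa+1+\ell)\delta\sqrt d$.*

*(b) Under (1), the matrix $L=\mathbb E[A(f)M_\star\nabla\varphi(g)]$ satisfies $\|G_g(\varphi)-M^\top L\|_F\le5\sqrt\kappa\,\ell\delta\sqrt d$.*

**Proof.** (a) Since $P(g-y)$ is centered, the difference equals
$$\mathbb E[P(g-y)(\varphi(g)-\mathbb E\varphi(g))^\top]+\mathbb E[Py(\varphi(g)-\varphi(y))^\top]-P\,\mathbb E[\nabla\varphi(g)-\nabla\varphi(y)].$$
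By (A1), $\operatorname{Cov}\varphi(g)\preceq\kappa I$. By (3), the first two terms have norms at most $\sqrt\kappa\delta\sqrt d$ and $\delta\sqrt d$. The third has norm at most $\ell\delta\sqrt d$.

(b) Put $\Gamma=(I-M^\top M)^{1/2}$ and $y=M^\top f+\Gamma\xi$, which is centered and whitened. Put $L_0=\mathbb E[A(f)M\nabla\varphi(y)]$. Lemma 1 at fixed $\xi$, and Gaussian integration by parts at fixed $f$, give
$$\mathbb E[f\varphi(y)^\top]=M\,\mathbb E\nabla\varphi(y)+L_0,\qquad\mathbb E[\xi\varphi(y)^\top]=\Gamma\,\mathbb E\nabla\varphi(y).$$
As $M^\top M+\Gamma^2=I$, we get $G_y(\varphi)=M^\top L_0$, which is (2). Next,
$$L-L_0=\mathbb E\big[A(f)\big\{(M_\star-M)\nabla\varphi(g)+M(\nabla\varphi(g)-\nabla\varphi(y))\big\}\big]$$
has norm at most $\sqrt\kappa(1+\ell)\delta\sqrt d$ by (3). Add the bound of (a) with $P=I$. ∎

**Lemma 3 (one field detects every non-Gaussian direction).** *Let $\nu$ be any centered, whitened law, and let $0<\varepsilon\le1$. For some $\varphi\in\mathcal F_{3/\varepsilon}$, at least $r_\nu(\varepsilon)$ singular values of $G_g(\varphi)$ are at least $\varepsilon^2/8$.*

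**Proof.** Put $\ell=3/\varepsilon$, $a=\varepsilon^2/4$ and $\mathcal G=\{G_g(\varphi):\varphi\in\mathcal F_\ell\}$. This set is convex. It is compact by Arzelà–Ascoli and dominated convergence, because we may normalize $\varphi(0)=0$. It is closed under right multiplication by any contraction $J$, because $G_g(J^\top\varphi)=G_g(\varphi)J$.

*Step 1: the choice of the field.* Let $G$ be the unique point of $\mathcal G$ nearest to $aI$ in Frobenius norm, with singular value decomposition $X\Sigma Y^\top$. The matrix $X\min(\Sigma,aI)X^\top$ is $G$ times a contraction, so it lies in $\mathcal G$. By Mirsky's inequality, it is no farther from $aI$ than $G$. It therefore equals $G$, and $0\preceq G\preceq aI$.

Put $D=aI-G$. The optimality of $G$ gives
$$\langle D,G'\rangle\le\langle D,G\rangle\le a^2d/4\quad\text{for all }G'\in\mathcal G .$$
Let $U$ be the span of the eigenvectors of $G$ with eigenvalues below $a/2$. Then $J=\frac a2(D|_U)^{-1}P_U$ is a contraction, and $JD=\frac a2P_U$. Taking $G'=G_g(\psi)J$ gives
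$$\operatorname{tr}\big(P_UG_g(\psi)\big)\le ad/2\quad\text{for all }\psi\in\mathcal F_\ell. \tag{4}$$

Let $y=P_{U^\perp}g+P_U\xi$, with $\xi$ standard Gaussian and independent of $g$. It remains to prove that the laws of $g$ and $y$ are within $\varepsilon\sqrt d$. Indeed, this gives $\operatorname{codim}U\ge r_\nu(\varepsilon)$, and $G$ has $\operatorname{codim}U$ eigenvalues at least $a/2$.

*Step 2: smooth test functions.* We use the generator form of Stein's method [5]. Let $h:\mathbb R^d\to\mathbb R$ have a 1-Lipschitz gradient, and put $h_0(x)=\mathbb Eh(x+\xi/\ell)$. Then $|h_0-h|\le d/(2\ell^2)$ and $\|\nabla^2h_0\|\le1$. For a unit vector $u$, Gaussian integration by parts gives
$$\partial_u\nabla^2h_0(x)=\ell\,\mathbb E\big[\xi\,(\nabla^2h(x+\xi/\ell)u)^\top\big],$$
whose Frobenius norm is at most $\ell$ by (3). Hence $\nabla h_0\in\mathcal F_\ell$.

Put $K_t=P_{U^\perp}+e^{-t}P_U$ and $h_t(x)=\mathbb Eh_0(K_tx+\sqrt{1-e^{-2t}}P_U\xi)$. This is the Ornstein–Uhlenbeck flow along $U$, so
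$$\partial_th_t=\operatorname{tr}(P_U\nabla^2h_t)-\langle P_Ux,\nabla h_t\rangle .$$
The field $\psi_t=e^tP_U\nabla h_t$ has derivative $K_t\,\mathbb E[\nabla^2h_0(K_tx+\sqrt{1-e^{-2t}}P_U\xi)]\,P_U$, so it lies in $\mathcal F_\ell$. By (4),
$$\mathbb Eh_0(g)-\mathbb Eh_0(y)=\int_0^\infty e^{-t}\operatorname{tr}\big(P_UG_g(\psi_t)\big)\,dt\le ad/2 .$$
Therefore $\mathbb Eh(g)-\mathbb Eh(y)\le(a/2+\ell^{-2})d\le\varepsilon^2d/4$.

*Step 3: transport.* Some $h$ with a 1-Lipschitz gradient has $\mathbb Eh(g)-\mathbb Eh(y)\ge W_2^2/4$, where $W_2$ is the distance between the two laws. This inequality is due to [7]. We include a short proof.

Couple $y$ and $g$ optimally. By the Knott–Smith criterion, $g\in\partial\Phi(y)$ almost surely for a closed convex function $\Phi$. Its Moreau envelope $\Phi_1(z)=\min_x\{\Phi(x)+\|z-x\|^2/2\}$ satisfies $\nabla\Phi_1(y+g)=g$, and $2\nabla\Phi_1-\mathrm{id}$ is 1-Lipschitz. Thus $h(x)=\Phi_1(2x)/2-\|x\|^2/2$ has a 1-Lipschitz gradient, which equals $(g-y)/2$ at $(g+y)/2$. Expanding $h$ around this midpoint gives
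$$h(g)-h(y)\ge\tfrac12\|g-y\|^2-\tfrac14\|g-y\|^2 .$$
Taking expectations and using Step 2 yields $W_2^2\le\varepsilon^2d$. ∎

**Lemma 4 (solving for the map).** *Let the $d\times d$ matrix $G$ have $r$ singular values at least $\lambda$. For a $k\times d$ matrix $\hat L$, let $\hat L^+$ be its pseudoinverse after discarding the singular values below $\lambda/2$, and set $\hat M^\top=G\hat L^+$. Every $k\times d$ contraction $M$ satisfies*
$$\|\hat M-M\|_F^2\le\|M\|^2(k-r)+8\lambda^{-2}\|G-M^\top\hat L\|_F^2 .$$

**Proof.** Let $E=G-M^\top\hat L$, and let $j$ be the rank of the projector $P=\hat L\hat L^+$. Then $\hat M^\top-M^\top=E\hat L^+-M^\top(I-P)$. The two terms are orthogonal, since $\hat L^+P=\hat L^+$. The squared error is thus at most $4\lambda^{-2}\|E\|_F^2+\|M\|^2(k-j)$. For $j<i\le r$, we have $\sigma_i(G)\ge\lambda$ and $\sigma_i(M^\top\hat L)<\lambda/2$. Mirsky's inequality then gives $r-j\le4\lambda^{-2}\|E\|_F^2$. ∎

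**Proof of Theorem 1(i).** If $n<\log d$, take $\hat M=0$. Otherwise put $w=\kappa\sqrt{n/\log d}\ge\kappa$. Abbreviate $A=A(f)$ and $B=\nabla\varphi(g)$. Let $P$ project onto the eigenvectors of $\mathbb EA^\top A$ with eigenvalues at most $w$. Since $\mathbb E\|A\|_F^2\le\kappa k$, the rank of $I-P$ is at most $\kappa k/w$.

Each pair defines the operator $Z(N)=APNB$, whose mean we call $\Psi$. We check the hypotheses of Proposition 2. As $\|B\|\le1$,
$$\mathbb E\|Z(N)\|_F^2\le w\|N\|_F^2,\qquad\mathbb E\|Z^*(N)\|_F^2\le\mathbb E\|A^\top N\|_F^2\le\kappa\|N\|_F^2 .$$
The second bound also gives $\|\Psi\|^2\le\kappa$.

The entries of $\Psi$ are the numbers $\mathbb E[(AP)_{ij}B_{i'j'}]$. They are covariances, because $\mathbb EA=0$. For each $S$, the function $\langle S,\nabla\varphi\rangle$ is $\ell\|S\|_F$-Lipschitz, so (A1) gives $\operatorname{Cov}(\operatorname{vec}B)\preceq\kappa\ell^2I$. By (3),
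$$\|\Psi\|_{HS}^2=\big\|\mathbb E[\operatorname{vec}(B-\mathbb EB)\operatorname{vec}(AP)^\top]\big\|_F^2\le\kappa\ell^2\cdot\kappa k .$$
Proposition 2 thus applies with $v=\kappa^2\ell^2$, $\beta=4\kappa$ and $m=\lfloor n/2\rfloor$.

The cost of inserting $P$ is, again by (3),
$$\|\Psi(M_\star)-L\|_F^2\le\kappa\|(I-P)M_\star\|_F^2\le\kappa^2k/w .$$
Together these bounds give $\mathbb E\|\hat L-L\|_F^2\le C\kappa^{5/2}\ell^2d\sqrt{(\log d)/n}$. By Lemma 2(b),
$$\mathbb E\|G_g(\varphi)-M^\top\hat L\|_F^2\le C\ell^2d\Big(\kappa\delta^2+\kappa^{5/2}\sqrt{\tfrac{\log d}n}\Big).$$
Lemma 4 turns this into the stated bound, and Lemma 3 supplies the field. ∎

**Proof of Theorem 1(ii).** Write $r=r_\nu(\varepsilon)$. Extend the space of (1) by a vector $y$ with $\mathbb E\|g-y\|^2\le\varepsilon^2d$ that has a Gaussian factor $U$ of codimension $r$. Let $\mathcal K(y,\cdot)$ be the conditional law of $g$ given $y$.

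Let $O$ be orthogonal and fix $U^\perp$ pointwise. Draw $g^O\sim\mathcal K(O^\top y,\cdot)$ with fresh randomness. Since $O^\top y$ has the law of $y$, the pair $(O^\top y,g^O)$ has the law of $(y,g)$. Hence $g^O\sim\nu$, and $g^O$ is within $2\varepsilon\sqrt d$ of $O^\top g$ in $L^2$. The coupling $(f,g^O)$ therefore follows $MO$ up to $\delta+2\varepsilon$, with Gaussian vector $O^\top\xi$.

Now draw $O$ from the Haar measure on these matrices. Reveal $(f_i,y_i,O^\top y_i)_{i\le n}$ to the estimator, which can simulate its pairs from them. Let $P$ project onto $U\cap\{y_1,\dots,y_n\}^\perp$. Given the $f_i$ and $y_i$, the matrix $O'=(I-2P)O$ is also Haar distributed, and it produces the same observations as $O$. The average error is thus
$$\tfrac12\mathbb E\big(\|\hat M-MO\|_F^2+\|\hat M-MO'\|_F^2\big)\ge\tfrac14\mathbb E\|M(O-O')\|_F^2=\mathbb E\|MP\|_F^2 .$$
The range of $P$ has codimension at most $r+n$. If $\sigma_k>0$, it meets the row space of $M$ in dimension at least $k-r-n$, so $\|MP\|_F^2\ge\sigma_k^2(k-r-n)$. Some $O$ has an error at least this large. ∎

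### A.2 Proof of Theorem 2

> **Theorem 2, full statement.** Assume the setting of Section 2.2 and (A2). Fix $\varepsilon,\delta\in(0,1)$, and put $\kappa=\kappa(\varepsilon/2)$, $t=\lceil4\kappa(\delta/3)/\delta^2\rceil$ and $m=\lfloor n/(t+1)\rfloor$. If $2\le m\le d$, then
> $$\mathcal E_d(n,\delta)\le1-\frac{r_{\nu_d}(2\varepsilon)}k+\frac{Cd}{\varepsilon^6\rho^2k}\Big(\kappa\delta^2+\kappa^{5/2}\sqrt{\tfrac{\log d}m}\Big).$$
> For all large $d$ and all $n$, $\ \mathcal E_d(n,\delta)\ge1-(r_{\nu_d}(\delta/3)+n)/k$.

**Proof.** The lower bound is Theorem 1(ii) at tolerance $\delta/3$, applied once the given coupling follows its map up to $\delta/3$.

For the upper bound, we smooth each pair with other pairs, so that both sides receive matching noise. We use [10, Thm. 4.1]: for a centered, whitened density on $\mathbb R^j$ with Poincaré constant $\kappa'$, the normalized sum of $t$ independent samples is within $\sqrt{j(\kappa'-1)/t}$ of the standard Gaussian in $W_2$.

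Smoothing at level $\theta$ moves $f$, $g$ and their normalized sums by at most $\sqrt2\,\theta\sqrt d$ in $L^2$. Apply the cited theorem to the laws smoothed at level $\delta/3$. It follows that $t^{-1/2}\sum_{i\le t}f_i$ and $t^{-1/2}\sum_{i\le t}g_i$ are each within $\delta\sqrt d$ of a standard Gaussian in $W_2$.

Put $\theta=\varepsilon/2$. From each group of $t+1$ pairs, form
$$(f^\circ,g^\circ)=\sqrt{1-\theta^2}\,(f_0,g_0)+\frac\theta{\sqrt t}\sum_{i=1}^t(f_i,g_i).$$
This pair follows the same $M$ up to $\delta$, because the squared coefficients sum to one and the errors $e_i$ are centered and independent. Its marginals are known, and are within $\delta\sqrt d$ of $\mu^\theta$ and $\nu^\theta$. Transport each side separately to its smoothed law, using an optimal coupling and fresh randomness. The result has marginals $\mu^\theta,\nu^\theta$. It follows $M$ up to $3\delta$, since the Gaussian vector of (1) stays independent of the target side.

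Finally, $W_2(\nu,\nu^\theta)\le\varepsilon\sqrt d$ gives $r_{\nu^\theta}(\varepsilon)\ge r_\nu(2\varepsilon)$. Theorem 1(i), applied to the $m$ new pairs, proves the upper bound.

For Theorem 2(i), choose $\varepsilon$ small, then $\delta$ small, then $K$ large. For (ii), use that $r_\nu$ is nonincreasing. The final limit follows because $\mathcal E_d$ is nonincreasing in $n$ and nondecreasing in $\delta$. ∎

### A.3 Proof of Theorem 3

> **Theorem 3, full statement.** Under the hypotheses of Theorem 3, with $m=\lfloor n/(p-1)\rfloor$, an estimator using $d^{O(p)}$ arithmetic operations and singular value decompositions achieves
> $$\mathbb E\|\hat M-M_\star\|_F^2\le(k-r)_++\frac{Cd}{\lambda^4}\Big[\eta^2+(1+\beta)^{p-2}\Big(\frac{\log d}m+\sqrt{\frac\beta m}\Big)\Big].$$

**Proof.** Put $q=p-2$. From $q$ independent pairs, form the symmetric matrices
$$A=T_f(\cdot,\cdot,f_1,\dots,f_q),\qquad B=T_g(\cdot,\cdot,g_1,\dots,g_q),$$
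and the self-adjoint operator $Z(N)=ANB$, with mean $\Psi$.

We first show that $\mathbb EA^4\preceq(1+\beta)^qI$. Fix a unit vector $u$. The vector $A^2u$ is quadratic in each $f_j$, with coefficients
$$c_{o,a,b}=\sum_i(T_f)_{o,i,a}\,(T_fu)_{i,b},\qquad a,b\in\{1,\dots,k\}^q,$$
where $T_fu$ contracts one index with $u$. (A3) says that $\mathbb E[(f\otimes f)(f\otimes f)^\top]\preceq\operatorname{vec}(I)\operatorname{vec}(I)^\top+\beta I$. Taking the $q$-th tensor power of this inequality gives
$$\mathbb E\|A^2u\|^2\le\sum_{J\subseteq\{1,\dots,q\}}\beta^{|J|}\|c^J\|_F^2,$$
where $c^J$ is $c$ summed over $a_j=b_j$ for all $j\notin J$.

As a matrix, $c^J$ is a product of two factors. The first is the flattening of $T_f$ with rows $(o,a_J)$ and columns $(i,a_{J^c})$, which is a contraction. The second is a reshaping of $T_fu$, whose Frobenius norm is at most 1. Hence $\|c^J\|_F\le1$, which proves the claim. The same argument applies to $B$.

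Since $Z^2=A^2\otimes B^2\preceq(A^4\otimes I+I\otimes B^4)/2$, both $\|\mathbb EZ^2\|$ and $\|\Psi\|^2$ are at most $(1+\beta)^q$. Let $F_f,F_g$ be the flattenings with two row indices. The entries of $\Psi$ are those of $F_fM_\star^{\otimes q}F_g^\top$, so $\|\Psi\|_{HS}^2\le\|T_f\|_F^2\le k$. Proposition 2 therefore applies with $v=w=(1+\beta)^q$, and it uses $m(q+1)\le n$ pairs.

Now read $T_g$ and $T_f[M_\star]$ as $d\times d^{p-1}$ matrices. Independence of the pairs gives $M_\star^\top\Psi(M_\star)=T_f[M_\star]\,T_g^\top$. The known matrix $G=T_gT_g^\top$ is within $\eta\sqrt d$ of it in Frobenius norm, and has $r$ singular values at least $\lambda^2$. Lemma 4 concludes. ∎

### A.4 Proof of Proposition 1

> **Proposition 1, full statement.** Let $k=d$, and let $f$ have independent centered unit exponential coordinates. Let $g=\rho\Pi^\top f+\sqrt{1-\rho^2}\,\xi$ for a uniform permutation matrix $\Pi$, shared by all pairs. The marginals do not depend on $\Pi$, satisfy (A1) with $\kappa=4$, and have $\gamma=0$. Every estimator satisfies
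> $$\frac{\mathbb E\|\hat M-\rho\Pi\|_F^2}{\rho^2d}\ge1-\frac{1+\frac n2\log\frac1{1-\rho^2}}{\log d}.$$

**Proof.** The exponential law has Poincaré constant 4. This bound passes to products and to 1-Lipschitz images, and $g$ is such an image of $(f,\xi)$.

The coordinates of $g$ are independent and share a non-Gaussian law. By Stein's characterization, some scalar $\varphi_0$ with $|\varphi_0'|,|\varphi_0''|\le1$ has $c=\mathbb E[g^{(1)}\varphi_0(g^{(1)})-\varphi_0'(g^{(1)})]\ne0$, where $g^{(1)}$ is the first coordinate. Applied coordinatewise, it gives $\varphi\in\mathcal F_1$ with $G_g(\varphi)=cI$. If $y$ has Gaussian factor $U$, then $P_UG_y(\varphi)=0$. When $y$ is within $\varepsilon\sqrt d$ of $g$, Lemma 2(a) gives $c^2\dim U\le16\varepsilon^2d$. Hence $\gamma=0$.

Comparing the conditional law of $g$ with $\mathcal N(0,I)$ bounds the mutual information between $\Pi$ and the pairs by $I_n=\frac{nd}2\log\frac1{1-\rho^2}$. Let $\Pi'$ be a second, conditionally independent draw from the posterior. The Bayes error is $\rho^2(d-\mathbb E\langle\Pi,\Pi'\rangle)$, and $I(\Pi;\Pi')\le I_n$.

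For independent permutations, the inner product is distributed as the number $X$ of fixed points of a uniform permutation. It satisfies $\mathbb Ed^X=\sum_{j\le d}(d-1)^j/j!\le e^d$. The Donsker–Varadhan inequality then gives $\mathbb E\langle\Pi,\Pi'\rangle\log d\le I_n+d$. ∎

### A.5 Proof of Proposition 2

The statement in Section 3.1 is already complete. The estimator knows $v,w,\beta$, and the coupling of $f$ with the whitened $g$ is arbitrary.

**Proof.** Write $[X]_t$ for $X$ with its singular values clipped at $t$, a device from robust matrix estimation [14]. We use $(s-t)_+\le s^2/(4t)$.

We also use the matrix Bernstein inequality [22, Thm. 1.6]. Let $X_i$ be independent centered $a\times b$ matrices with $\|X_i\|\le R$, and let $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$ have norms at most $V$. Then
$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge s\Big)\le(a+b)\exp\Big(-\frac{s^2/2}{V+Rs/3}\Big).$$

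*Step 1: learn the operator.* Put $\Lambda=\log(2kd^2)$, $t=\sqrt{mw/\Lambda}$ and $\hat\Psi=\frac1m\sum_i[Z_i]_t$. For unit $N,N'$, expanding in singular vectors gives
$$|\langle N,(Z-[Z]_t)N'\rangle|\le\frac{\|Z^*N\|_F\|ZN'\|_F}{4t}.$$
Hence $\|\Psi-\mathbb E[Z]_t\|\le w/(4t)$. Apply Bernstein's inequality with $R=2t$, $V=mw$ and $s=3\sqrt{mw\Lambda}$. With probability at least $1-1/d$,
$$\|\hat\Psi-\Psi\|\le\tau:=4\sqrt{w\Lambda/m}.$$
Condition on copies of $Z$ for which this holds, and put $\Psi'=\hat\Psi-[\hat\Psi]_\tau$. Then $\|\Psi'-\Psi\|\le2\tau$, and Weyl's inequality gives $\sigma_i(\Psi')\le\sigma_i(\Psi)$ for every $i$. Therefore
$$\|\Psi'\|^2\le v,\qquad\|\Psi'\|_{HS}^2\le vd,\qquad\|(\Psi'-\Psi)(M_\star)\|_F^2\le4\tau^2k. \tag{5}$$

*Step 2: apply it to the remaining pairs.* Let $u_1,\dots,u_k$ be the standard basis of $\mathbb R^k$. Define the symmetric matrix $H$ by $y^\top Hy=\sum_a\|\Psi'(u_ay^\top)\|_F^2$, so that $\operatorname{tr}H=\|\Psi'\|_{HS}^2$. Put $W=(vI+H)^{1/2}$. Then $\mathbb E\|Wg\|^2\le2vd$.

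For $x\in\mathbb R^k$, define the linear map $F(x):y\mapsto\Psi'(x(W^{-1}y)^\top)$, and put $F_a=F(u_a)$. By construction,
$$\Psi'(M_\star)=\mathbb E[F(f)Wg],\qquad\sum_aF_a^*F_a=W^{-1}HW^{-1}\preceq I .$$
Also $\sum_aF_aF_a^*\preceq I$, because $\sum_a\|F_a^*N\|^2=\|\Psi'^*(N)W^{-1}\|_F^2\le\|N\|_F^2$.

For a unit $N$, the matrix $F(f)F(f)^*N$ has a mean of norm at most 1. Its entries are quadratic forms in $f$. By (A3), their variances sum to at most
$$\beta\sum_{a,b}\|F_aF_b^*N\|_F^2\le\beta\sum_b\|F_b^*N\|^2\le\beta .$$
Thus $\mathbb E(F(f)F(f)^*)^2\preceq(1+\beta)I$.

Put $t'=(\beta m)^{1/4}$ and
$$\tilde L=\frac1m\sum_{i=1}^m[F(f_i)]_{t'}\,Wg_i .$$
The total variance of $\tilde L$ is at most $2vd\,t'^2/m$. The clipped part $\Delta=F(f)-[F(f)]_{t'}$ satisfies $\Delta\Delta^*\preceq(F(f)F(f)^*)^2/(16t'^2)$. By (3), the squared bias is at most $2vd(1+\beta)/(16t'^2)$. Hence
$$\mathbb E\|\tilde L-\Psi'(M_\star)\|_F^2\le3vd\sqrt{\beta/m}. \tag{6}$$

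*Step 3: the failure event.* Let $\hat L$ be the projection of $\tilde L$ onto the Frobenius ball of radius $\sqrt{vk}$. This ball contains $\Psi(M_\star)$, so projecting cannot increase the error. The event on which Step 1 fails then contributes at most $4vk/d\le4v$, which the claimed bound absorbs because $m\le d$. Combining (5) and (6) finishes the proof. ∎

## B Limitations

**The general theorem uses the full unpaired laws.** Theorems 1 and 2 count pairs only. We do not bound the unpaired samples or the time needed to find the two fields. Theorem 3 does so only when a fixed cumulant reveals the non-Gaussianity.

**The constants do not give ten pairs.** We determine the dependence on the width and the height of the plateau. The powers of $\varepsilon$ and $\kappa$ are not optimized, and we report no experiment. We also take the encoders as given, so the pairs spent on the view search of [1] are not counted.

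**Some concentration is necessary.** Consider an equal mixture of the uniform laws on the spheres of radii $\sqrt{d/2}$ and $\sqrt{3d/2}$. It has $\gamma=0$, because the norms of its large projections do not concentrate. Yet every rotation preserves it, so the argument of Theorem 1(ii) applies with $U=\mathbb R^d$. The dichotomy thus fails without an assumption such as (A2). Laws with well-separated clusters need not satisfy that assumption.

**Large nuisance must have structure.** Arbitrary errors are tolerated at a small constant relative size. Larger nuisance must be Gaussian in Theorem 1, or nearly absent from the chosen cumulant in Theorem 3. We assume $k\le d$ throughout.

## C Further Related Work

**Identifiability.** That Gaussian components are the ambiguous ones is classical in independent component analysis [8]. Unpaired laws identify a map under third-moment asymmetry [12], variability across modalities [21] or general symmetry breaking [20]. One exact pair suffices under Jacobian sparsity [18]. These identifiability results concern exactly matched laws. Ours allows symmetries and mismatch, and counts the random pairs needed as the width grows.

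**Matching point clouds.** Procrustes matching aligns two random clouds joined by a hidden one-to-one correspondence [15]. Our unpaired samples need no such correspondence, and their laws are arbitrary within the assumptions. The idea that a few seeds can generate many correlated features comes from iterative graph matching [11]. Turning matched descriptors into operators that the unknown map must intertwine appears in shape matching [16].

**Stein's method.** We take from earlier work the Stein kernel [10], the Stein matrix [6], the comparison of $W_2$ with smooth test functions [7], and the use of Stein's method to split off a Gaussian factor [9]. To our knowledge, the cross-modal use of identity (2), its estimation from $O(\log d)$ pairs and the resulting dichotomy are new.
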